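\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amsthm,amsfonts,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Mtop}{M^{\mathrm{top}}}

\title{Folklore MPNNs of order $k$ need feature dimension exactly $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bravo, Kozachinskiy and Rojas (2024) showed that, for every order $k$, message-passing neural networks (MPNNs) with one-dimensional feature vectors match the non-folklore $k$-order Weisfeiler--Leman test. They asked about dimension bounds for networks mimicking the stronger folklore test.

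We determine the answer for networks that aggregate by matrix multiplication or its $k$-fold analogue: at order $k$, dimension $k$ is necessary and sufficient. The lower bound is witnessed by a single pair of graphs, regardless of depth, weights, precision and activation function. Moreover, for $k\ge3$, each of the dimensions $1,2,\ldots,k$ gives a different distinguishing power.
\end{abstract}

\section{Introduction}

Message-passing neural networks (MPNNs) keep a feature vector at each node of a graph. A layer sums the vectors of the neighbors, takes a linear combination with the node's own vector, and applies an activation function. Such networks distinguish at most the pairs of graphs that the Weisfeiler--Leman (WL) test distinguishes~\cite{morris,xu}.

How long must the feature vectors be to reach this limit? With an analytic non-polynomial activation, one coordinate is enough~\cite{amir,bravo}. Bravo, Kozachinskiy and Rojas~\cite{bravo} proved this by keeping distinct features linearly independent over $\mathbb{Q}$. They also showed that dimension one still suffices when features are attached to $k$-tuples of nodes and the target is the \emph{non-folklore} $k$-order test. This suggests that, on graphs with discrete labels, dimension places no restriction on distinguishing power.

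The \emph{folklore} $k$-order test ($k$-FWL) also works with $k$-tuples, but is strictly stronger. Bravo et al.~asked for an architecture mimicking it for $k=2$, and expressed the hope that their technique would bound its dimension. The standard tool for simulating this test is the matrix product~\cite{maron} and, at order $k$, the product
\begin{equation}\label{product}
(A_1,\ldots,A_k)\mapsto \sum_{u} A_1(u,v_2,\ldots,v_k)\,A_2(v_1,u,\ldots,v_k)\cdots A_k(v_1,\ldots,v_{k-1},u).
\end{equation}
We add such products to the higher-order MPNNs of~\cite{bravo} and call the result \emph{folklore MPNNs}.

Is dimension one, or at least some dimension independent of $k$, still enough? We show that it is not.

\paragraph{Key contributions.}
\begin{enumerate}
\item We find the exact dimension at every order.
\begin{theorem}\label{thm_main}
Let $k\ge2$ and let $\ba\colon\R\to\R$ be analytic and non-polynomial. Every two graphs distinguished by $k$-FWL are distinguished by a $k$-order folklore MPNN of dimension $k$ with activation $\ba$. On the other hand, there are two unlabeled graphs that are distinguished by $k$-FWL, but not by any $k$-order folklore MPNN of dimension less than $k$, with any activation.
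\end{theorem}

\item We show that every coordinate up to the $k$th adds power. The lower bound even holds for \emph{generalized networks}, which have arbitrary dimension and arbitrary update functions. What matters is their \emph{width}: the number of scalar channels that a layer feeds into the products~\eqref{product}.
\begin{theorem}\label{thm_hier}
Let $k\ge3$ and $1\le d\le k$. There are two node-labeled graphs such that:
\begin{itemize}
\item no $k$-order generalized network of width less than $d$ distinguishes them;
\item for every analytic non-polynomial $\ba$, a two-layer $k$-order folklore MPNN of dimension $d$ with activation $\ba$ distinguishes them.
\end{itemize}
\end{theorem}
Non-folklore MPNNs have width $0$. Thus the dimensions $1,\ldots,k-1$ define $k-1$ different levels strictly between the non-folklore and the folklore test of order $k$.
\end{enumerate}

\paragraph*{Our technique.}
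One real number can store a whole WL color, so a bound on the stored information cannot work. Our obstruction is that an alternating multilinear function of $d$ vectors vanishes on $\R^{d-1}$. We construct two graphs on which the computations of any network differ only by such a function.

The construction starts from a highly symmetric hypergraph, given by determinants over a finite field. We put signs on its hyperedges so that all contributions to~\eqref{product} cancel, except for one planted alternating sum. We then encode the signs in an ordinary graph using parity gadgets. The main lemma says that the encoding reveals nothing about the signs except through this sum, however many layers are used.

\paragraph*{Extensions and related work.}
Maron et al.~\cite{maron} simulate 2-FWL with matrix products and high-dimensional features. The closest upper bound is due to Hordan, Amir and Dym~\cite{hordan}, who match 2-FWL with scalar features. They pass the scalar through two different networks before multiplying, so their architecture has width 2. Our upper bound is a direct extension of their idea and of the technique of~\cite{bravo}. The lower bounds are our contribution. They show that the order-$k$ version of this architecture needs $k$ different scalar networks in front of the product.

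Earlier lower bounds on the size of networks simulating WL rely on bounded precision or ReLU activation~\cite{aamand}, on piecewise polynomial activation~\cite{khalife}, or on a continuum of input labels~\cite{amir}. For ordinary MPNNs, recent work has instead strengthened the one-dimensional result, to integer weights under Schanuel's conjecture~\cite{kojelis}. We know of no earlier dimension lower bound that grows with the order and holds for a fixed pair of graphs and all activations.

Our gadgets are a variant of those of Cai, F\"urer and Immerman~\cite{cfi}. For $k=2$, a single channel yields only the symmetrized matrix product. Muzychuk, Reichard and Klin~\cite{jordan} showed that refining a symmetric coloring of pairs by this product can stop short of the symmetrized WL coloring. This is the nearest precursor of our case $k=2$. In that case we use the standard signing of the cube by anticommuting matrices, familiar from~\cite{huang}.

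The multiplicative form of the aggregation matters. Our lower bounds do not cover layers that apply a non-polynomial function jointly to the $k$ features \emph{inside} the sum over $u$.

\section{Preliminaries}

Graphs are finite, simple and undirected, with node labels from a countable set. We fix $k\ge2$ and write $[k]=\{1,\ldots,k\}$. For a $k$-tuple $\bv$, let $\bv[i\to u]$ be the result of replacing its $i$th entry by $u$. The \emph{type} of a tuple of nodes records the labels of its entries, and which entries are equal or adjacent.

\paragraph{Folklore Weisfeiler--Leman test.}
The initial color $\phi^{(0)}(\bv)$ of $\bv\in V^k$ is its type. The color $\phi^{(t+1)}(\bv)$ consists of $\phi^{(t)}(\bv)$ and the multiset
\begin{equation}\label{fwl}
\bigl\{\!\!\bigl\{\bigl(\phi^{(t)}(\bv[1\to u]),\ldots,\phi^{(t)}(\bv[k\to u])\bigr)\mid u\in V\bigr\}\!\!\bigr\}.
\end{equation}
The test distinguishes two graphs if their multisets of colors differ for some $t$.

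\paragraph{Folklore MPNNs.}
A map $M(y_1,\ldots,y_k)$ of $k$ vectors is \emph{multi-affine} if it is affine in each argument. It decomposes uniquely as $\sum_{I\subseteq[k]}M_I$, where $M_I$ is a multilinear function of $(y_i)_{i\in I}$. We put $\Mtop=M_{[k]}$, and also regard $\Mtop$ as a linear map on tensors of order $k$.

A \emph{$k$-order folklore MPNN of dimension $d$} starts with features $f^{(0)}(\bv)\in\R^d$, given by an arbitrary function of the type of $\bv$. A layer computes
\begin{align}
m^{(t)}(\bv)&=\sum_{u\in V}M\bigl(f^{(t)}(\bv[1\to u]),\ldots,f^{(t)}(\bv[k\to u])\bigr),\label{message}\\
f^{(t+1)}(\bv)&=\ba\bigl(Wf^{(t)}(\bv)+m^{(t)}(\bv)+b\bigr).\label{update}
\end{align}
Each layer has its own matrix $W$, bias $b$ and multi-affine map $M\colon(\R^d)^k\to\R^d$, and $\ba$ acts on each coordinate. The output is the sum of the last features over $V^k$. Two graphs are distinguished if their outputs differ. Taking $M=\sum_iW_iy_i$ and $b=0$ gives the non-folklore MPNNs of~\cite{bravo}.

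In a \emph{generalized network}, the dimensions are arbitrary, and \eqref{update} is replaced by an arbitrary function of $f^{(t)}(\bv)$ and $m^{(t)}(\bv)$. It has \emph{width} at most $r$ if in every layer
\[\Mtop(y_1,\ldots,y_k)=M'(Ly_1,\ldots,Ly_k)\]
for a linear map $L$ into $\R^r$ and a multilinear map $M'$. A folklore MPNN of dimension $d$ has width at most $d$. By induction, $f^{(t)}$ is always a function of $\phi^{(t)}$, so generalized networks are no stronger than $k$-FWL.

\paragraph{Analytic activation functions.}
The following fact comes from the proof of~\cite[Lemma 3.3]{bravo}.

\begin{proposition}\label{indep}
Let $\ba$ be analytic and non-polynomial, and let $0<|x_1|<\cdots<|x_n|$. Then the functions $\gamma\mapsto\ba(\gamma x_i)$ are linearly independent over $\R$.
\end{proposition}
\begin{proof}
If $\sum_ic_i\ba(\gamma x_i)\equiv0$, then $\sum_ic_ix_i^j=0$ for each of the infinitely many $j$ with $\ba^{(j)}(0)\ne0$. For large $j$, the last term with $c_i\ne0$ would dominate this sum.
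\end{proof}

\section{Proof of the lower bound}\label{sec_lower}

In this section we prove Theorem~\ref{thm_hier}. We describe the graphs, state three lemmas, derive the theorem, and then prove the lemmas. The construction and the first two lemmas work for all $k\ge2$.

\paragraph{Templates.}
A \emph{template} consists of a finite set $U$ of more than $k$ \emph{points} and a family $H$ of labeled $k$-subsets of $U$, called \emph{hyperedges}. We require its group $\Gamma$ of label-preserving automorphisms to be transitive on $U$. When convenient, we treat a tuple of distinct points as a set.

Let $\bp$ be a tuple of $k$ distinct points. A point $w\notin\bp$ is an \emph{apex} of $\bp$ if all the \emph{faces} $\bp[1\to w],\ldots,\bp[k\to w]$ are hyperedges. A \emph{signing} is a function $s\colon H\to\F_2$. For an apex $w$ we put $s(\bp,w)=\sum_is(\bp[i\to w])$. Given a $\Gamma$-invariant function $\theta$ from ordered hyperedges to $\R^r$, define
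\[T_\bp(s,\theta)=\sum_{w\text{ apex of }\bp}(-1)^{s(\bp,w)}\,\theta(\bp[1\to w])\otimes\cdots\otimes\theta(\bp[k\to w]).\]
The signing $s$ is \emph{$r$-silent} if this tensor is zero for all such $\bp$ and $\theta$. Every signing is $0$-silent.

For a set $\rho$ of $k-1$ points, let $\chi_\rho$ be the signing that equals 1 exactly on the hyperedges containing $\rho$. If $w$ is an apex of $\bp$, then $\rho$ lies in exactly one face when $\rho\subset\bp$, and in zero or two faces otherwise. Hence
\begin{equation}\label{boundary}
\chi_\rho(\bp,w)=1\iff\rho\subset\bp.
\end{equation}
This does not depend on $w$. So adding $\chi_\rho$ to $s$ changes $T_\bp(s,\theta)$ at most by a sign.

\paragraph{The graphs.}
For each hyperedge $h$ we introduce $k+1$ \emph{gadgets} $(h,c)$, $c\in[k+1]$. Points and gadgets are called \emph{sites}. For each $p\in h$, a \emph{wire} $(h,c,p)$ joins the sites $(h,c)$ and $p$. A \emph{twist} is a function $\tau$ from wires to $\F_2$. We write
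\[\tau(h,c)=\sum_{p\in h}\tau(h,c,p),\qquad s_\tau(h)=\sum_{c\in[k+1]}\tau(h,c).\]
Every signing equals $s_\tau$ for some $\tau$. We call $\tau$ $r$-silent if $s_\tau$ is.

Each site $\beta$ has a vector space $C_\beta$. It consists of the twists $z$ that are supported on the wires at $\beta$ and satisfy:
\begin{itemize}
\item $z(h,c)=0$, if $\beta$ is the gadget $(h,c)$;
\item $s_z\in\operatorname{span}\{\chi_\rho\mid p\in\rho\}$, if $\beta$ is the point $p$.
\end{itemize}
By transitivity, $|C_p|$ is the same number $N$ for all points $p$.

The graph $G_\tau$ has a node $(\beta,z)$ for each site $\beta$ and each $z\in C_\beta$. We say that this node lies \emph{above} $\beta$. Nodes above points have label $0$. Nodes above $(h,c)$ have label $(l,c)$, where $l$ is the label of $h$. The edges are as follows:
\begin{itemize}
\item any two nodes above different points are adjacent;
\item for $p\in h$, the nodes $(p,z)$ and $((h,c),z')$ are adjacent if $(z+z'+\tau)(h,c,p)=0$.
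\end{itemize}
All the graphs $G_\tau$ have the same nodes and labels.

We use two kinds of isomorphisms. First, each $\pi\in\Gamma$ permutes sites and wires, and so maps $G_\tau$ to $G_{\pi\tau}$. Second, for $z\in C_\beta$, adding $z$ to the second component of all nodes above $\beta$ maps $G_\tau$ to $G_{\tau+z}$. We call compositions of the latter maps, and the resulting twists, \emph{shifts}. Both kinds preserve $r$-silence, the second by~\eqref{boundary}.

\paragraph{What a tuple can see.}
Two twists $\tau,\tau'$ \emph{agree on} a set $S$ of sites if:
\begin{itemize}
\item[(A1)] they coincide on each wire with both ends in $S$;
\item[(A2)] $\tau(h,c)=\tau'(h,c)$ for each hyperedge $h\subseteq S$ and each $c$.
\end{itemize}
Agreement on $S$ implies agreement on its subsets.

\begin{lemma}\label{extend}
Let $\tau,\tau'$ agree on $S$, where $|S|\le k$, and let $\beta\notin S$ be a site. Unless $S$ consists of $k$ points and $\beta$ is its apex, there is $z\in C_\beta$ such that $\tau$ and $\tau'+z$ agree on $S\cup\{\beta\}$.

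Consequently, for any twists $\tau,\tau'$ and any set of at most $k$ sites, some shift of $\tau'$ agrees with $\tau$ on this set.
\end{lemma}

Let $S(\bv)$ be the set of sites below a $k$-tuple $\bv$ of nodes. A quantity $g_\tau(\bv)$ is \emph{$r$-local} if $g_\tau(\bv)=g_{\tau'}(\bv)$ whenever $\tau,\tau'$ are $r$-silent and agree on $S(\bv)$. By (A1), the type of $\bv$ in $G_\tau$ is $r$-local for every $r$.

If $\bv=((p_1,z_1),\ldots,(p_k,z_k))$ lies above $k$ distinct points, put $\tau_\bv=\tau+z_1+\cdots+z_k$. If these points form a hyperedge $h$, the \emph{pattern} of $\bv$ in $G_\tau$ is the vector $(\tau_\bv(h,c))_c\in\F_2^{k+1}$. We write $|\alpha|$ for the parity of a vector $\alpha$.

\begin{lemma}\label{layer}
Let $f_\tau$ be the features of a generalized network on $G_\tau$ after some layer, and let $m_\tau$ be the sum~\eqref{message} computed from them. Suppose that $f$ is $r$-local. Then, for $r$-silent $\tau$, the following hold.
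\begin{enumerate}
\item The feature of a tuple with pattern $\alpha$ above an ordered hyperedge $\bq$ is a function $F(\bq,\alpha)$, independent of $\tau$. The function
\[\theta(\bq)=2^{-(k+1)}\sum_\alpha(-1)^{|\alpha|}F(\bq,\alpha)\]
is $\Gamma$-invariant.
\item Put $R_\tau(\bv)=N\cdot\Mtop\bigl(T_\bp(s_{\tau_\bv},\theta)\bigr)$ if $\bv$ lies above a tuple $\bp$ of $k$ distinct points, and $R_\tau(\bv)=0$ otherwise. Then $m-R$ is $r$-local.
\end{enumerate}
\end{lemma}

The last lemma provides the template. Let $\mathfrak{S}_d$ be the group of permutations of $[k]$ that fix $d+1,\ldots,k$.

\begin{lemma}\label{template}
Let $k\ge3$ and $1\le d\le k$. There is a template with labels in $[k]$ and two signings $s_0,s_1$ such that:
\begin{enumerate}
\item $s_0$ is $r$-silent for every $r$, and $s_1$ is $(d-1)$-silent;
\item if $\bp$ is a hyperedge, then $T_\bp(s_1,\theta)=0$ for every invariant $\theta$;
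\item there are a tuple $\bp^*$ and a constant $K>0$ such that, whenever $\theta$ takes a single value $y_l$ on the ordered hyperedges of each label $l$,
\[T_{\bp^*}(s_1,\theta)=K\sum_{\sigma\in\mathfrak{S}_d}\sgn(\sigma)\,y_{\sigma(1)}\otimes\cdots\otimes y_{\sigma(k)}.\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_hier}]
Take the template of Lemma~\ref{template} and twists $\tau_0,\tau_1$ with signings $s_0,s_1$. Our graphs are $G_{\tau_0}$ and $G_{\tau_1}$.

\emph{Width $r=d-1$ is not enough.} The initial features are $r$-local. Suppose that $f^{(t)}$ is $r$-local. For every $r$-silent signing $s$,
\[\Mtop(T_\bp(s,\theta))=M'(T_\bp(s,L\theta))=0.\]
So $R$ vanishes in Lemma~\ref{layer}, and $m^{(t)}$ and $f^{(t+1)}$ are $r$-local. By induction, so are the last features.

Fix a $k$-tuple of sites and sum the last features of the tuples above it. Shifts do not change this sum. By Lemma~\ref{extend}, some shift of $\tau_1$ agrees with $\tau_0$ on these sites. Hence the sum is the same in both graphs. Adding over all tuples of sites gives equal outputs.

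\emph{Dimension $d$ is enough.} Let $\mu_{l,c}$, for $l\in[k]$ and $c\in[k+1]$, be distinct powers of two. If a tuple is a clique with one node labeled $(l,c)$ and $k-1$ nodes labeled $0$, we set the first coordinate of its initial feature to $\mu_{l,c}^{1/k}$. All other initial values are zero. The first layer computes
\[x(\bv)=1+\sum_u\prod_{i=1}^kf^{(0)}_1(\bv[i\to u]),\qquad f^{(1)}(\bv)=\bigl(\ba(\gamma_1x(\bv)),\ldots,\ba(\gamma_dx(\bv))\bigr),\]
with $\gamma_1,\ldots,\gamma_d$ to be chosen. The initial features are $0$-local and vanish above hyperedges. By Lemma~\ref{layer}, $f^{(1)}$ is $0$-local too.

Let $\bv$ have pattern $\alpha$ and lie above a hyperedge $h$ with label $l$. The nodes contributing to $x(\bv)$ are the common neighbors of its entries that lie above gadgets. These gadgets must belong to $h$. Above $(h,c)$ there is exactly one common neighbor if $\alpha_c=0$, and none otherwise. Therefore $x(\bv)$ equals
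\[x_{l,\alpha}=1+\sum_{c:\,\alpha_c=0}\mu_{l,c}.\]
The function $\theta$ associated with $f^{(1)}$ thus takes on label $l$ the value
\[y_l=(g_l(\gamma_1),\ldots,g_l(\gamma_d)),\qquad g_l(\gamma)=2^{-(k+1)}\sum_\alpha(-1)^{|\alpha|}\ba(\gamma x_{l,\alpha}).\]
The number $x_{l,0}$ differs from $x_{l',\alpha}$ whenever $(l',\alpha)\ne(l,0)$. So $g_1,\ldots,g_k$ are linearly independent, by Proposition~\ref{indep}.

In the second layer, use the scalar map $M(\xi_1,\ldots,\xi_k)=\prod_{i\le d}(\xi_i)_i\prod_{i>d}(\xi_i)_1$, and let $m$ be the resulting sum. Put $\Delta_\bp=N\cdot M(T_\bp(s_1,\theta))$ for tuples of $k$ distinct points, and $\Delta_\bp=0$ for all other tuples of sites. By Lemma~\ref{template},
\[\Delta_{\bp^*}=NK\det\bigl(g_l(\gamma_i)\bigr)_{l,i\le d}\;\prod_{l>d}g_l(\gamma_1).\]
By linear independence, each factor is a non-zero analytic function of $(\gamma_1,\ldots,\gamma_d)$. We can therefore fix these parameters so that $\Delta_{\bp^*}\ne0$.

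We compare the sums of $m(\bv)^2$ over the tuples $\bv$ above a fixed tuple $\bp$ of sites. Replacing $\tau_1$ by a shift, we may assume that it agrees with $\tau_0$ on these sites. Since $R_{\tau_0}=0$, Lemma~\ref{layer} gives
\[m_{\tau_1}(\bv)=m_{\tau_0}(\bv)\pm\Delta_\bp.\]
If $\Delta_\bp=0$, the two sums are equal.

Otherwise, $\bp$ consists of $k$ points and is not a hyperedge, so \emph{any} two twists agree on $\bp$. Shifts act transitively on the tuples above $\bp$, and $R$ vanishes for all shifts of $\tau_0$. Hence $m_{\tau_0}$ is constant above $\bp$. Next, take $\rho\subset\bp$ containing $p_1$, and $z\in C_{p_1}$ with $s_z=\chi_\rho$. By~\eqref{boundary}, adding $z$ to the first entry of $\bv$ reverses the sign in front of $\Delta_\bp$. The two signs thus occur equally often, and the sum of squares is strictly larger for $\tau_1$.

The second case occurs for $\bp^*$. So the multisets of values of $m$ differ in the two graphs. Choose $b$ such that $m+b>0$ in both, and let every coordinate of $f^{(2)}$ be $\ba(\gamma(m+b))$. By Proposition~\ref{indep}, the outputs differ for some $\gamma$.
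\end{proof}

We turn to the lemmas. The first two use the following observation. Let $\bp$ be a tuple of $k$ distinct points, let $w\notin\bp$ be a point, and let $H'$ be the set of hyperedges among the faces $\bp[i\to w]$.
\begin{quote}
$(*)$ The restrictions of the elements of $C_w$ to the wires $(h,c,w)$, $h\in H'$, are exactly the vectors of even parity if $w$ is an apex of $\bp$, and all vectors otherwise.
\end{quote}
Indeed, for $z$ supported on the wires at $w$, membership in $C_w$ depends only on $s_z$. So it suffices to find the possible restrictions of $s_z$ to $H'$. For $\rho=(\bp\setminus\{p_i,p_j\})\cup\{w\}$, the faces containing $\rho$ are the $i$th and the $j$th. The indicators of these pairs span all even vectors on the $k$ faces. If some face is missing from $H'$, they restrict to all vectors on $H'$. If none is missing, then $s_z(\bp,w)=0$ for all $z\in C_w$ by~\eqref{boundary}.

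\begin{proof}[Proof of Lemma~\ref{extend}]
Let $\delta=\tau+\tau'$. If $\beta=(h,c)$, we need $z(h,c,p)=\delta(h,c,p)$ for $p\in h\cap S$, and $z(h,c)=0$. When $h\subseteq S$, the prescribed values sum to zero by (A2). Otherwise, a remaining wire corrects the parity. Adding $z$ does not affect (A2).

Now let $\beta=w$ be a point. Call a hyperedge $h$ \emph{new} if $w\in h\subseteq S\cup\{w\}$. Either $S$ consists of $k$ points and $w$ is not its apex, or there is at most one new hyperedge. In both cases, $(*)$ gives $z\in C_w$ with
\[z(h,c,w)=\delta(h,c)\qquad\text{for all new $h$ and all $c$}.\]
This ensures (A2). It also ensures (A1) on the wires of new hyperedges: if $(h,c)\in S$, then $\delta$ vanishes on the other wires of this gadget, so $\delta(h,c)=\delta(h,c,w)$.

For every other hyperedge $h\ni w$, reset $z(h,c,w)$ to $\delta(h,c,w)$ for all $(h,c)\in S$. One of the $k+1$ gadgets of $h$ is outside $S$, and we use its wire to restore the value of $s_z(h)$. Then $z$ is still in $C_w$, and (A1) holds.

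For the last assertion, start from the empty set and add the sites one by one. The exception never occurs, since fewer than $k$ sites are present before each step.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{layer}]
Features are preserved by isomorphisms. A shift maps a tuple $\bv$ above $\bq$ in $G_\tau$ to the tuple $((q_1,0),\ldots,(q_k,0))$ in $G_{\tau_\bv}$. If two tuples above $\bq$ have the same pattern, the resulting twists agree on $\bq$. By locality, $F$ is well defined. Every pattern occurs, by $(*)$. The isomorphisms given by $\Gamma$ preserve patterns, so $F(\pi\bq,\alpha)=F(\bq,\alpha)$. This proves the first part.

For the second part, let $m_\tau(\bv,\beta)$ be the contribution to~\eqref{message} of the nodes above $\beta$. Let $\tau,\tau'$ be $r$-silent and agree on $S=S(\bv)$.

If $\beta\in S$, then $m_\tau(\bv,\beta)=m_{\tau'}(\bv,\beta)$ term by term. If $\beta\notin S$ and Lemma~\ref{extend} applies, take the vector $z$ that it provides. Then
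\[m_\tau(\bv,\beta)=m_{\tau'+z}(\bv,\beta)=m_{\tau'}(\bv,\beta).\]
The first equality holds term by term. The second holds because the shift by $z$ fixes $\bv$ and permutes the nodes above $\beta$.

In the remaining case, $\bv$ lies above a tuple $\bp$ of distinct points, and $\beta=w$ is an apex of $\bp$. Let $h_i=\bp[i\to w]$. The pattern of $\bv[i\to(w,z)]$ is
\[\alpha^i=\bigl(\tau_\bv(h_i,c)+z(h_i,c,w)\bigr)_c.\]
Put $\varepsilon=s_{\tau_\bv}(\bp,w)$. By $(*)$, as $z$ ranges over $C_w$, the sequence $(\alpha^1,\ldots,\alpha^k)$ is uniformly distributed among those of total parity $\varepsilon$. Taking instead the expectation over independent uniform $\alpha^i$, we get
\[m_\tau(\bv,w)=N\cdot\mathbb{E}\Bigl[\Bigl(1+(-1)^{\varepsilon}\prod_i(-1)^{|\alpha^i|}\Bigr)M\bigl(F(h_1,\alpha^1),\ldots,F(h_k,\alpha^k)\bigr)\Bigr].\]
The summand $1$ contributes a quantity that depends only on $\bp$ and $w$. In the other summand, each $M_I$ with $I\ne[k]$ averages to zero, because it does not depend on some $\alpha^i$. What remains is
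\[N(-1)^\varepsilon\,\Mtop(\theta(h_1),\ldots,\theta(h_k)).\]
The sum of these terms over all apexes is $R_\tau(\bv)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{template}]
Take a prime $P>2k+2$ and let $U_0=\F_P^k\setminus\{0\}$. A set of $k$ vectors belongs to $H_0$, with label $l\in[k]$, if its determinant is $\pm(l+1)$. The template has the points
\[U=U_0\times\F_2^{H_0}.\]
We write a point as $p=(\bar p,\eta_p)$, and extend the bar to sets and tuples. A $k$-set $h$ is a hyperedge if $\bar h\in H_0$, and it inherits the label of $\bar h$.

The group $\Gamma$ contains $\mathrm{SL}_k(\F_P)$, acting on the first component, and all permutations that preserve the first component. Hence $\Gamma$ is transitive on points, and the value of an invariant function $\theta$ on $\bq$ depends only on $\det\bar\bq$.

Let $\be=(e_1,\ldots,e_k)$ be the standard basis. For $\sigma\in\mathfrak{S}_d$, put $w_\sigma=(\sigma(1)+1,\ldots,\sigma(k)+1)$. Then $\det\be[i\to w_\sigma]=\sigma(i)+1$. So the sets $\be[i\to w_\sigma]$ are distinct members of $H_0$, which we call \emph{special}. Define
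\[s_0(h)=\sum_{p\in h}\eta_p(\bar h),\qquad
s_1(h)=\begin{cases}s_0(h)&\text{if $\bar h$ is not special},\\
1&\text{if $\bar h=\be[1\to w_\sigma]$ for an odd $\sigma$},\\
0&\text{otherwise}.\end{cases}\]

Let $w$ be an apex of $\bp$. Since $k\ge3$, any two of these $k+1$ points lie in a common face. Their projections to $U_0$ are thus distinct, and so are the projections of the $k$ faces. Changing $\eta_w$ gives another apex, with the same values of $\theta$ on the faces. For a face $h$, flipping the bit $\eta_w(\bar h)$ flips $s_0(\bp,w)$. It also flips $s_1(\bp,w)$ if $\bar h$ is not special. Therefore all terms of $T_\bp(s_0,\theta)$ cancel in pairs. In $T_\bp(s_1,\theta)$, only the terms in which all $k$ faces have special projections survive.

Consider such a term. A special set has exactly one vector outside $\be$. As any two of the $k+1$ vectors share a face, exactly one of them is outside $\be$. It lies in every face, so it is $\bar w$. Consequently, $T_\bp(s_1,\theta)=0$ unless $\bar\bp=(e_{\pi(1)},\ldots,e_{\pi(k)})$ for a permutation $\pi$. Such a tuple has determinant $\pm1$, so it is not a hyperedge. This proves the second part.

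For such $\bp$, the surviving apexes are those with $\bar w=w_\sigma$ for some $\sigma$. They satisfy
\[(-1)^{s_1(\bp,w)}=\sgn(\sigma),\qquad\det\bar\bp[i\to w_\sigma]=\sgn(\pi)\bigl(\sigma(\pi(i))+1\bigr).\]
Let $y_l$ be the value of $\theta$ at determinant $\sgn(\pi)(l+1)$. Then
\[T_\bp(s_1,\theta)=2^{|H_0|}\sum_{\sigma\in\mathfrak{S}_d}\sgn(\sigma)\,y_{\sigma(\pi(1))}\otimes\cdots\otimes y_{\sigma(\pi(k))}.\]
Taking $\pi$ to be the identity gives the third part. Finally, this expression is multilinear and alternating in $y_1,\ldots,y_d$. It vanishes when these vectors lie in $\R^{d-1}$, so $s_1$ is $(d-1)$-silent.
\end{proof}

\section{The exact dimension}

We now complete the proof of Theorem~\ref{thm_main}. It remains to prove the upper bound, to treat $k=2$, and to remove the labels.

\paragraph{Dimension $k$ is enough.}
Over all graphs, there are countably many colors in each round. Call a map $\psi$ from these colors to $\R^k$ \emph{free} if the products $\psi_1(c_1)\cdots\psi_k(c_k)$, indexed by $k$-tuples of colors, are linearly independent over $\mathbb{Q}$. We build a network with $f^{(t)}=\psi\circ\phi^{(t)}$, for a free $\psi$ depending on $t$. This suffices: the numbers $\psi_1(c)$ are then linearly independent over $\mathbb{Q}$, so the output determines the multiset of colors.

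For $t=0$, take algebraically independent numbers $\psi_i(c)$. For the induction step, note that by freeness the number
\[\mu(\bv)=\sum_u\prod_{i=1}^kf_i^{(t)}(\bv[i\to u])\]
determines the multiset~\eqref{fwl}. So the pairs $(f_1^{(t)}(\bv),\mu(\bv))$ are in bijection with the new colors. Choose $\kappa$, and then $b$, outside suitable countable sets. We obtain that $x=\kappa f_1^{(t)}+\mu+b$ has distinct non-zero absolute values on distinct new colors. Write $x_c$ for its value on color $c$.

We choose $\gamma_1,\ldots,\gamma_k$ in turn. Let $K_i$ be the countable field generated by all $\ba(\gamma_jx_c)$ with $j<i$. There are countably many non-trivial finite $K_i$-linear combinations of the functions $\gamma\mapsto\ba(\gamma x_c)$. By Proposition~\ref{indep} and analyticity, each has countably many zeros. Take $\gamma_i$ different from all these zeros.

Set $f_i^{(t+1)}=\ba(\gamma_ix)$, which is of the form~\eqref{update}. Consider a rational relation among the products $\prod_i\ba(\gamma_ix_{c_i})$. The coefficient of each $\ba(\gamma_kx_c)$ lies in $K_k$, so it is zero. Repeating this for $k-1,\ldots,1$ shows that the relation is trivial. Hence the new map is free.

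\paragraph{Order two.}
For $k\ge3$, Theorem~\ref{thm_hier} with $d=k$ gives two labeled graphs that $k$-FWL distinguishes and networks of width $k-1$ do not. For $k=2$ we need another template.

Let $U=\F_2^5/\langle(1,1,1,1,1)\rangle$, and let $g_1,\ldots,g_5$ be the images of the unit vectors. The hyperedges of label $i$ are the pairs $\{x,x+g_i\}$. Translations act transitively on the points and on the ordered hyperedges of each label. With indices modulo 5, put
\[\ell_i(x)=x_{i+1}+x_{i+2},\qquad s(\{x,x+g_i\})=\ell_i(x).\]
This is well defined, since $\ell_i$ vanishes on $(1,1,1,1,1)$ and on $g_i$. Also, $\sum_i\ell_i=0$, and $\ell_i(g_j)+\ell_j(g_i)=1$ for $i\ne j$.

A pair that has an apex is of the form $\bp=(x,x+g_i+g_j)$ with $i\ne j$. Its only apexes are $x+g_i$ and $x+g_j$, and their signs differ. So $T_\bp(s,\theta)=\pm(y_i\otimes y_j-y_j\otimes y_i)$, where $y_i$ is the value of $\theta$ on label $i$. The same holds for the signing $s+1$. Both signings are therefore 1-silent. The first half of the proof of Theorem~\ref{thm_hier} uses only silence, so networks of width 1 do not distinguish the two corresponding graphs.

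Call two adjacent nodes of label $0$ \emph{$i$-linked} if they have a common neighbor of label $(i,c)$ for every $c$. Equivalently, they lie above a hyperedge of label $i$ and have pattern $0$. Consider closed walks of length five whose $i$th step joins $i$-linked nodes. Such a walk lies above a pentagon $x,\ x+g_1,\ x+g_1+g_2,\ldots$

For $z\in C_p$, the signing $s_z$ has the same value $\varepsilon(z)$ on all hyperedges at $p$. Pattern $0$ above $h$ requires $s_\tau(h)=\varepsilon(z)+\varepsilon(z')$. So the walk can exist only if $s_\tau$ sums to zero around the pentagon. Conversely, if it does, we can choose the five values of $\varepsilon$ consistently, and then choose the entries on each of the five hyperedges to make its pattern $0$.

As $\sum_i\ell_i=0$, the sum of $s$ around the pentagon does not depend on $x$. The sum of $s+1$ has the opposite value. Thus exactly one of the two graphs contains such a walk. The 2-FWL test detects this: one round determines which pairs are $i$-linked, and each further round determines the compositions of relations already determined.

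\paragraph{Removing the labels.}
For each label, add a marker node adjacent to all nodes with that label. Attach leaves to the markers, in the same way in all $G_\tau$, so that the markers have distinct degrees, larger than all other degrees. Then erase the labels.

After a few rounds, the $k$-FWL color of a tuple determines which entries are original nodes and what their labels were. So the test still distinguishes the two graphs. For the lower bound, regard each new node as a site without wires, fixed by $\Gamma$ and with $C_\beta=\{0\}$. Lemma~\ref{extend} holds for such a site with $z=0$, and the rest of the argument is unchanged. This proves Theorem~\ref{thm_main}.\qed

\section{Conclusion and future work}

The one-dimensional theorem of~\cite{bravo} holds at every order for linear aggregation. For the products that give the folklore test, no dimension works at all orders, and the threshold is exactly $k$.

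The lower bound also applies to polynomial messages. If $M$ has degree at most $D$ in each argument from $\R^d$, then it is multi-affine in the $\binom{d+D}{D}-1$ non-constant monomials of each argument. Matching $k$-FWL therefore requires $\binom{d+D}{D}>k$. For scalar features, this means degree at least $k$.

Our graphs are very large as a function of $k$. It would be interesting to know the size of the smallest graphs that require dimension $k$, and whether the intermediate dimensions can be characterized by a logic or a pebble game.

\end{document}
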